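\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem*{AssR}{Assumption R}
\newtheorem*{AssL}{Assumption L}
\newtheorem*{AssP}{Assumption P}
\newcommand{\MME}{\mathrm{MME}}
\newcommand{\MES}{\mathrm{MES}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\ov}{\overline}
\newcommand{\dd}{\,\mathrm{d}}

\title{Risk contagion off the diagonal: regular variation of conditional
excess measures without integrability conditions}
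\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a heavy-tailed risk vector $(Z_1,Z_2)$, Das and Fasen-Hartmann found the
asymptotic behavior of the \emph{Marginal Mean Excess} (MME) and the
\emph{Marginal Expected Shortfall} (MES) under hidden regular variation and two
uniform integrability conditions. These conditions force the main contribution
to come from values of $Z_1$ comparable to $Z_2$, and they fail in standard
models. We work without them. We give a condition on the copula which is
necessary and sufficient for the MME to be regularly varying for all regularly
varying margins in which $Z_1$ has tail index above one. The index is the value
of a one-dimensional maximization problem. The same condition makes the MES
regularly varying whenever it grows polynomially. We also derive exact
asymptotic equivalents. In particular, under a weak form of total positivity
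the formulas of Das and Fasen-Hartmann hold with no integrability condition.
For a Gaussian copula with correlation $\rho>0$ and tail index $\alpha$, the MES
has index $\rho^2/(\alpha-1+\rho^2)$.
\end{abstract}

\noindent\emph{AMS subject classifications:} 60G70, 62G32, 26A12.\\
\emph{Keywords:} asymptotic tail independence, expected shortfall, hidden
regular variation, mean excess, systemic risk, total positivity.

\section{Introduction}

Losses in finance, insurance and the environment are often heavy-tailed, and in
many data sets the largest values of two such losses seldom occur together.
This \emph{asymptotic tail independence} does not rule out contagion: the
expected size of one loss may still grow polynomially as the other becomes
extreme. In this paper we ask when this growth is regular, and at what rate it
takes place.

Throughout, $\bZ=(Z_1,Z_2)$ takes values in $[1,\infty)\times[0,\infty)$ and has
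continuous marginal distribution functions $F_1,F_2$, and $\E Z_1<\infty$. We
write $S(x,t)=\Pr(Z_1>x,Z_2>t)$ and
$t_p=\VaR_{1-p}(Z_2)=\inf\{t:\Pr(Z_2>t)\le p\}$.

\begin{Definition}[Marginal Mean Excess and Marginal Expected Shortfall]
For $0<p<1$,
\begin{align*}
\MME(p)&=\E[(Z_1-t_p)_+\mid Z_2>t_p]=\frac1p\int_{t_p}^\infty S(x,t_p)\dd x,\\
\MES(p)&=\E[Z_1\mid Z_2>t_p]=\frac1p\int_0^\infty S(x,t_p)\dd x.
\end{align*}
\end{Definition}

Under asymptotic tail dependence, $\MES(p)$ is of the order of $\VaR_{1-p}(Z_1)$;
see \cite{CEHZ}. For the tail independent case, Das and Fasen-Hartmann
\cite[Theorems 3.1 and 3.5]{DF18} assume hidden regular variation with index
$\alpha_0$ and limit measure $\nu_0$. With
$\ov\nu_0(x)=\nu_0((x,\infty)\times(1,\infty))$ they prove
\begin{equation}\label{eq:DF}
\lim_{p\downarrow0}\frac{p\,\MME(p)}{t_pS(t_p,t_p)}=\int_1^\infty\ov\nu_0(x)\dd x,
\qquad
\lim_{p\downarrow0}\frac{p\,\MES(p)}{t_pS(t_p,t_p)}=\int_0^\infty\ov\nu_0(x)\dd x.
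\end{equation}
The first limit requires condition (B1) below, and the second requires both
(B1) and (B2):
\[
\text{(B1)}\ \lim_{M\to\infty}\limsup_{t\to\infty}\int_M^\infty
\frac{S(xt,t)}{S(t,t)}\dd x=0,\qquad
\text{(B2)}\ \lim_{M\to\infty}\limsup_{t\to\infty}\int_0^{1/M}
\frac{S(xt,t)}{S(t,t)}\dd x=0.
\]
If $Z_2$ has tail index $\beta$, the risk measures are then regularly varying in
$1/p$ with index $(1+\beta-\alpha_0)/\beta$. Copula versions of \eqref{eq:DF}
are given in \cite{CM,DF19}, and a version based on a conditional limit law and
a moment bound is given in \cite{KS}. Each of these results fixes one scale for
$Z_1$ and imposes conditions which make all other scales negligible.

Such conditions are restrictive. For a Gaussian copula with correlation
$\rho\in(0,1)$ and Pareto$(\alpha)$ margins we have
$\ov\nu_0(x)=x^{-\alpha/(1+\rho)}$. Hence \eqref{eq:DF} never gives the order of
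the MES, and it gives the order of the MME only if $\alpha>1+\rho$. The reason
is that the main contribution comes from $Z_1\approx t_p^{\,c}$, where in general
$c\ne1$.

We let the model select the scale. Let $\widehat C$ be the survival copula of
$\bZ$, let $\alpha>1$ and $\beta>0$ be the tail indices of $Z_1$ and $Z_2$, and
define $\kappa$ by $\widehat C(p^\theta,p)=p^{\kappa(\theta)+o(1)}$. Our main
result, Theorem~\ref{thm:MME}, characterizes the copulas whose MME is regularly
varying for all such margins, and shows that the index is
\[
\max_{\theta\ge\alpha/\beta}\Big\{1+\frac\theta\alpha-\kappa(\theta)\Big\}.
\]
The index in \cite{DF18} is the value at the endpoint $\theta=\alpha/\beta$. No
smoothness, convexity or uniqueness of the maximizer is assumed. The key point
is that a bound of the type (B1), although it may fail on the diagonal, holds
automatically at the points which carry most of the integral.
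Theorem~\ref{thm:MES} gives the index of the MES. Theorem~\ref{thm:exact} gives
exact equivalents at a general scale under a positive dependence condition. On
the diagonal it yields \eqref{eq:DF} without (B1) and (B2).

The function $\kappa$ and its elementary properties are due to Wadsworth and
Tawn \cite{WT}, and its large deviation interpretation to de Valk \cite{dV}.
Wadsworth and Tawn assume that $\widehat C(p^\theta,p)$ is regularly varying for
each fixed $\theta$. We will see that this is neither necessary nor sufficient
here. Laplace's method was applied to the MES by Hua and Joe \cite{HJ}, for
particular copula families and margins. The idea of locating a dominant scale
is therefore not new. Our contribution is the characterization and the general
limit theorems.

Section~\ref{sec:prelim} contains the main assumption and three lemmas. The
limit theorems and examples are in Section~\ref{sec:main}. In
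Section~\ref{sec:est} we show that the index can be estimated without knowing
the dominant scale, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Regular variation}

We write $h\in\RV_\xi$ if $h$ is measurable, eventually positive and
$h(tx)/h(t)\to x^\xi$ as $t\to\infty$ for all $x>0$. The convergence is then
locally uniform in $x$, and $\log h(t)/\log t\to\xi$. A tail $\ov F=1-F$ is in
$\RV_{-\beta}$, $\beta>0$, if and only if its quantile function
$t\mapsto F^{\leftarrow}(1-1/t)$ is in $\RV_{1/\beta}$; see
\cite[Chapter 1]{BGT}.

We say that $\bZ$ has \emph{$(\alpha,\beta)$-margins} if
$\ov F_1\in\RV_{-\alpha}$ and $\ov F_2\in\RV_{-\beta}$ with $\alpha>1$ and
$\beta>0$. It is convenient to take logarithms. Put $p=e^{-s}$ and
\[
H(u,s)=\widehat C(e^{-u},e^{-s}),\qquad \Lambda(y)=-\log\ov F_1(e^y),\qquad
\ell(s)=\log t_p.
\]
Then $H$ is the survival function of a pair $(E_1,E_2)$ of standard exponential
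variables. It is non-increasing in each argument and
$H(u,s)\le\min(e^{-u},e^{-s})$. For $(\alpha,\beta)$-margins, as
$y,s\to\infty$,
\begin{equation}\label{eq:marg}
\Lambda(y+z)-\Lambda(y)\to\alpha z,\quad \ell(s+v)-\ell(s)\to\frac v\beta,\quad
\frac{\Lambda(y)}y\to\alpha,\quad\frac{\ell(s)}s\to\frac1\beta,
\end{equation}
locally uniformly in $z,v\in\R$. With $f_s(y)=e^{y+s}H(\Lambda(y),s)$ we have
\begin{equation}\label{eq:rep}
\MME(e^{-s})=\int_{\ell(s)}^\infty f_s(y)\dd y,\qquad
\MES(e^{-s})=\int_{-\infty}^\infty f_s(y)\dd y.
\end{equation}

From hidden regular variation \cite{Res,DF18} we need only regular variation on
$(0,\infty)^2$. This means that $\Pr(\bZ/t\in A)/S(t,t)\to\nu_0(A)<\infty$ for
all $\nu_0$-continuity sets $A$ bounded away from the axes, where $\nu_0$ is
homogeneous of order $-\alpha_0$. By homogeneity $\nu_0$ charges no horizontal
or vertical line. So $\ov\nu_0$ is continuous and, by monotonicity,
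\begin{equation}\label{eq:hrv}
S(xt,t)/S(t,t)\to\ov\nu_0(x)\quad\text{locally uniformly in }x>0.
\end{equation}

\subsection{Assumptions}

\begin{Definition}[Active points]
Let $K>1$. A point $(u,s)$ is \emph{$K$-active} if $H(u,s)>0$ and
\begin{equation}\label{eq:active}
\int_0^\infty e^{w/K}H(u+w,s)\dd w\le K\,H(u,s).
\end{equation}
A sequence $(u_n,s_n)$ is \emph{active in direction} $\theta\in(0,\infty)$ if
$s_n\to\infty$, $u_n/s_n\to\theta$, and all its points are $K$-active for a
common $K$.
\end{Definition}

Inequality \eqref{eq:active} says that the overshoot of $E_1$ has a bounded
exponential moment, namely $\E[e^{(E_1-u)/K}\mid E_1>u,E_2>s]\le2$.

\begin{AssR}\mbox{}
\begin{itemize}
\item[(R1)] For every $\theta>0$ the limit
$\kappa(\theta)=-\lim_{s\to\infty}s^{-1}\log H(\theta s,s)$ exists and is finite.
\item[(R2)] For every $\theta>0$, every sequence $(u_n,s_n)$ active in direction
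$\theta$, and every $v\in\R$,
\[
\lim_{n\to\infty}\frac{H(u_n+\theta v,s_n+v)}{H(u_n,s_n)}=e^{-\kappa(\theta)v}.
\]
\end{itemize}
\end{AssR}

Assumption R concerns the copula only. It does not require any given point to
be active; activity only restricts the sequences which have to be checked. Note
that (R1) implies $H>0$.

\begin{Lemma}\label{lem:kappa}
Let (R1) hold.
\begin{itemize}
\item[(a)] $\kappa$ is continuous and non-decreasing, and
$\kappa(\theta)\ge\max(1,\theta)$. If $s_n\to\infty$ and $u_n/s_n\to\theta>0$,
then $-s_n^{-1}\log H(u_n,s_n)\to\kappa(\theta)$.
\item[(b)] If some sequence is active in direction $\theta$ with constant $K$,
then $\kappa(\theta')\ge\kappa(\theta)+(\theta'-\theta)/K$ for all
$\theta'>\theta$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) For $\theta\le\theta'$ we have
$H(\theta s,s)\ge H(\theta's,s)\ge H(\theta's,\theta's/\theta)$. Hence
$\kappa(\theta)\le\kappa(\theta')\le(\theta'/\theta)\kappa(\theta)$, which gives
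monotonicity and continuity. The lower bound follows from
$H\le\min(e^{-u},e^{-s})$. For the last claim, compare $u_n$ with
$(\theta\pm\delta)s_n$ and let $\delta\downarrow0$.

(b) Restricting the integral in \eqref{eq:active} to $[w-1,w]$, where $w\ge1$,
gives $e^{(w-1)/K}H(u_n+w,s_n)\le KH(u_n,s_n)$. Take $w=(\theta'-\theta)s_n$ and
use (a).
\end{proof}

Under (R1) and for $(\alpha,\beta)$-margins, put $\theta_0=\alpha/\beta$ and
\begin{equation}\label{eq:xi}
\varphi(\theta)=1+\frac\theta\alpha-\kappa(\theta),\qquad
\xi_{\MME}=\max_{\theta\ge\theta_0}\varphi(\theta),\qquad
\xi_{\MES}=\max\Big\{0,\ \sup_{\theta>0}\varphi(\theta)\Big\}.
\end{equation}
The function $\varphi$ is continuous, $\varphi(\theta)\le\theta/\alpha$, and
$\varphi(\theta)\to-\infty$ as $\theta\to\infty$. So the set $\Theta$ of its
maximizers on $[\theta_0,\infty)$ is non-empty and compact. The next lemma is the
usual Laplace principle in our setting.

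\begin{Lemma}\label{lem:laplace}
Let (R1) hold, let $\bZ$ have $(\alpha,\beta)$-margins, and let $\eta>0$.
\begin{itemize}
\item[(a)] $\int_{-\infty}^{\eta s/\alpha}f_s(y)\dd y\le e^{\eta s/\alpha}$, and
for every non-empty closed $J\subset[\eta,\infty)$,
\[
\limsup_{s\to\infty}\frac1s\log\int_{\{y:\ \alpha y/s\in J\}}f_s(y)\dd y
\le\max_J\varphi.
\]
\item[(b)] $s^{-1}\log\MME(e^{-s})\to\xi_{\MME}$ and
$s^{-1}\log\MES(e^{-s})\to\xi_{\MES}$.
\item[(c)] The integral of $f_s$ over
$\{y\ge\ell(s):\operatorname{dist}(\alpha y/s,\Theta)\ge\eta\}$ is
$o(\MME(e^{-s}))$.
\end{itemize}
\end{Lemma}

\begin{proof}
By \eqref{eq:marg} and Lemma~\ref{lem:kappa}(a),
\begin{equation}\label{eq:unif}
s^{-1}\log f_s(\theta s/\alpha)\to\varphi(\theta)\quad\text{locally uniformly in }
\theta\in(0,\infty).
\end{equation}
(a) The first bound follows from $f_s(y)\le e^y$. Fix $a\in(1,\alpha)$. For large
$y$ we have $f_s(y)\le e^{s-(a-1)y}$. So the integral over $\alpha y/s\ge T$ has
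exponential rate at most $1-(a-1)T/\alpha$. Take $T$ large and apply
\eqref{eq:unif} on $J\cap[\eta,T]$.

(b) The upper bounds follow from (a) with $J=[\theta_0-\eta,\infty)$ and
$J=[\eta,\infty)$, respectively, on letting $\eta\downarrow0$. For the lower
bounds, apply \eqref{eq:unif} on the unit interval with left endpoint
$\max(\ell(s),\theta s/\alpha)$ for $\theta\ge\theta_0$, respectively
$\theta s/\alpha$ for $\theta>0$, and note that $\MES\ge1$.

(c) Let $J_\delta=\{\theta\ge\theta_0-\delta:
\operatorname{dist}(\theta,\Theta)\ge\eta\}$. We have
$\max_{J_0}\varphi<\xi_{\MME}$. By continuity and compactness the same holds for
$J_\delta$ with some small $\delta>0$. Since $\alpha\ell(s)/s\to\theta_0$, the
claim follows from (a) and (b).
\end{proof}

The following lemma takes the place of (B1). It holds for every copula.

\begin{Lemma}\label{lem:active}
Let $\ov F_1\in\RV_{-\alpha}$ with $\alpha>1$. There is a $y_0$ such that for all
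$b\ge y_0$, $s\ge0$ and $K\ge4\alpha$,
\[
\int_{\{y\ge b:\ (\Lambda(y),s)\text{ is not $K$-active}\}}f_s(y)\dd y
\le\frac{4e\alpha}K\int_b^\infty f_s(y)\dd y.
\]
\end{Lemma}

\begin{proof}
Choose $y_0$ with $\Lambda(y+1)-\Lambda(y)\le2\alpha$ for $y\ge y_0$. Then
$\Lambda(y+z)\le\Lambda(y)+2\alpha(z+1)$ for $y\ge y_0$ and $z\ge0$. For $w\ge0$
put $z_w=(w/(2\alpha)-1)_+$, so that $\Lambda(y+z_w)\le\Lambda(y)+w$. If
$y\ge y_0$ and $(\Lambda(y),s)$ is not $K$-active, then
\[
f_s(y)\le\frac1K\int_0^\infty e^{w/K}e^{y+s}H(\Lambda(y)+w,s)\dd w
\le\frac1K\int_0^\infty e^{w/K-z_w}f_s(y+z_w)\dd w.
\]
Integrate over $y$ and use Tonelli's theorem. The result follows because
$\int_b^\infty f_s(y+z_w)\dd y\le\int_b^\infty f_s(y)\dd y$ and
$w/K-z_w\le1-w/(4\alpha)$.
\end{proof}

\section{Asymptotic behavior of the MME and the MES}\label{sec:main}

\subsection{Regular variation of the MME}

\begin{Theorem}\label{thm:MME}
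For a survival copula $\widehat C$ the following are equivalent.
\begin{itemize}
\item[(i)] Assumption R holds.
\item[(ii)] The function $t\mapsto\MME(1/t)$ is regularly varying for all
$\alpha>1$, $\beta>0$ and all $(\alpha,\beta)$-margins.
\item[(iii)] Statement (ii) holds for those margins in which $Z_1$ is exactly
Pareto, $\ov F_1(x)=x^{-\alpha}$ for $x\ge1$.
\end{itemize}
In that case $\MME(1/t)\in\RV_{\xi_{\MME}}$, with $\xi_{\MME}$ given by
\eqref{eq:xi}.
\end{Theorem}

\begin{proof}
Clearly (ii) implies (iii).

\medskip\noindent\textbf{Step 1.} \emph{(i) implies (ii), with index
$\xi=\xi_{\MME}$.} Write $M(s)=\MME(e^{-s})$ and fix $v\in\R$ and $K>4e\alpha$.
Let $q_s=\ell(s+v)/\ell(s)$. By \eqref{eq:marg} we have $s(q_s-1)\to v$, and a
change of variable in \eqref{eq:rep} gives
\begin{equation}\label{eq:cov}
M(s+v)=q_s\int_{\ell(s)}^\infty f_{s+v}(q_sy)\dd y.
\end{equation}
Lemma~\ref{lem:laplace}(c) holds for every fixed $\eta$, hence also for some
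function $\eta(s)\to0$. Define
\[
B_s=\{y\ge\ell(s):\ \operatorname{dist}(\alpha y/s,\Theta)<\eta(s),\
(\Lambda(y),s)\text{ is $K$-active}\}.
\]
By Lemma~\ref{lem:active},
\begin{equation}\label{eq:mass}
\int_{B_s}f_s(y)\dd y\ge\big(1-4e\alpha/K-o(1)\big)M(s).
\end{equation}

We claim that $f_{s+v}(q_sy)/f_s(y)\to e^{\xi v}$ uniformly in $y\in B_s$. As
$\Theta$ is compact, it suffices to consider $s_n\to\infty$ and $y_n\in B_{s_n}$
with $\alpha y_n/s_n\to\theta\in\Theta$. Put $u_n=\Lambda(y_n)$ and
$y_n'=q_{s_n}y_n$. Then $(u_n,s_n)$ is active in direction $\theta$. Moreover
$y_n'-y_n\to\theta v/\alpha$, so $\Lambda(y_n')=u_n+\theta v+o(1)$ by
\eqref{eq:marg}. For $\varepsilon>0$ and large $n$, monotonicity gives
\[
H\big(u_n+\theta(v+\varepsilon),s_n+v+\varepsilon\big)
\le H(\Lambda(y_n'),s_n+v)
\le H\big(u_n+\theta(v-\varepsilon),s_n+v-\varepsilon\big).
\]
Apply (R2) and let $\varepsilon\downarrow0$. This yields
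\[
\frac{f_{s_n+v}(y_n')}{f_{s_n}(y_n)}\to e^{\theta v/\alpha+v-\kappa(\theta)v}
=e^{\varphi(\theta)v}=e^{\xi v},
\]
which proves the claim.

Combining the claim with \eqref{eq:cov} and \eqref{eq:mass}, and then letting
$K\to\infty$, we obtain $\liminf_{s\to\infty}M(s+v)/M(s)\ge e^{\xi v}$. The same
bound for $-v$ gives $\limsup_{s\to\infty}M(s+v)/M(s)\le e^{\xi v}$.

\medskip\noindent\textbf{Step 2.} \emph{A reformulation of (iii).} Let
$\gamma\in(0,1)$ and $\theta>0$. Let $\tau:[0,\infty)\to\R$ be continuous and
strictly increasing, with $\tau(s+v)-\tau(s)\to\theta v$ for all $v$. The vector
$(e^{\gamma E_1},e^{\gamma\tau(E_2)})$ has survival copula $\widehat C$ and
$(1/\gamma,1/(\gamma\theta))$-margins, and its first component is Pareto. For
large $s$ its MME at level $e^{-s}$ equals $\gamma e^sN_\tau(s)$, where
\[
N_\tau(s)=\int_{\tau(s)}^\infty e^{\gamma u}H(u,s)\dd u.
\]
So (iii) gives a real number $\lambda=\lambda(\gamma,\tau)$ such that
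\begin{equation}\label{eq:N}
N_\tau(s+v)/N_\tau(s)\to e^{\lambda v}\quad(v\in\R),\qquad
s^{-1}\log N_\tau(s)\to\lambda.
\end{equation}

\noindent\textbf{Step 3.} \emph{(iii) implies (R1).} Take $\tau(s)=\theta s$ and
put $h(s)=H(\theta s,s)$. Then
\[
\theta\,h(s+1)\le N_\tau(s)\le\int_{-\infty}^\infty e^{\gamma u}
\min(h(s),e^{-u})\dd u=\frac{h(s)^{1-\gamma}}{\gamma(1-\gamma)}.
\]
Hence $\limsup s^{-1}\log h(s)\le\lambda\le(1-\gamma)\liminf s^{-1}\log h(s)$.
In particular the lower limit is finite. Letting $\gamma\downarrow0$ proves (R1).

\medskip\noindent\textbf{Step 4.} \emph{(iii) implies (R2).} Let $(u_n,s_n)$ be
active in direction $\theta$ with constant $K$. Put $\gamma=1/K$ and
$\kappa=\kappa(\theta)$. It is enough to show that every subsequence has a
further subsequence along which the limit in (R2) holds. So we may assume that
$s_n/s_{n+1}\to0$.

For all large $n$ define $\tau(s)=u_n+\theta(s-s_n)$ on $[s_n-n,s_n+n]$.
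Interpolate linearly between these intervals, and extend $\tau$ to the left with
slope $\theta$. The slopes of $\tau$ tend to $\theta$, so Step~2 applies to
$\tau+w$ for every $w\in\R$. By Step~3, Lemma~\ref{lem:laplace}(b) and
Lemma~\ref{lem:kappa}(b),
\[
\lambda(\gamma,\tau+w)=\max_{\theta'\ge\theta}\{\gamma\theta'-\kappa(\theta')\}
=\gamma\theta-\kappa.
\]
Define
\[
h_n(z,v)=e^{\kappa v}\,\frac{H(u_n+\theta v+z,s_n+v)}{H(u_n,s_n)},\qquad
I_n(w,v)=\int_w^\infty e^{\gamma z}h_n(z,v)\dd z.
\]
We have to show that $h_n(0,v)\to1$. For large $n$,
\[
N_{\tau+w}(s_n+v)=e^{\gamma u_n}H(u_n,s_n)\,e^{(\gamma\theta-\kappa)v}I_n(w,v).
\]
Thus \eqref{eq:N} gives
\begin{equation}\label{eq:I}
I_n(w,v)/I_n(w,0)\to1\qquad(w,v\in\R).
\end{equation}

For $w\ge0$, activity gives $I_n(w,0)\le K$. For $w<0$ take $v=-w/\theta>0$.
Then $h_n(z,v)\le e^{\kappa v}h_n(z-w,0)$, so $I_n(w,v)\le Ke^{\kappa v}$. By
\eqref{eq:I}, $I_n(w,0)$ is therefore bounded in $n$ for every $w$, and
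$I_n(w,v)-I_n(w,v')\to0$ for all $w,v,v'$. Subtracting these relations at $w=a$
and $w=b>a$ shows that
$\int_a^be^{\gamma z}\{h_n(z,v)-h_n(z,v')\}\dd z\to0$.

We finish as in the monotone density theorem. Since $h_n$ is non-increasing in
$z$,
\[
h_n(b,v)\le h_n(a,v')+o(1)\qquad(a<b,\ v,v'\in\R).
\]
Since $H$ is non-increasing in its second argument, it follows that for
$\varepsilon>0$,
\[
e^{-\kappa\varepsilon}\le h_n(\theta\varepsilon,-\varepsilon)\le h_n(0,v)+o(1),
\qquad
h_n(0,v)\le h_n(-\theta\varepsilon,\varepsilon)+o(1)\le e^{\kappa\varepsilon}+o(1).
\]
Letting $\varepsilon\downarrow0$ gives $h_n(0,v)\to1$.
\end{proof}

\begin{Remark}\label{rem:range}
Suppose that Assumption R holds and that $\bZ$ has $(\alpha,\beta)$-margins and
hidden regular variation with index $\alpha_0$. Lemma~\ref{lem:kappa}(a), applied
to $S(t,t)$, gives $\alpha_0=\beta\kappa(\theta_0)$. So the index
$(1+\beta-\alpha_0)/\beta$ of \cite{DF18} equals $\varphi(\theta_0)$, and it is
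the true index if and only if $\theta_0\in\Theta$. Since
$\varphi\le1-(1-1/\alpha)\kappa$, in general
\begin{equation}\label{eq:range}
1+\frac{1-\alpha_0}\beta\le\xi_{\MME}\le1+\frac{\alpha_0/\alpha-\alpha_0}\beta.
\end{equation}
Example~\ref{ex:bern} shows that hidden regular variation does not determine
where in this interval the index lies.
\end{Remark}

\subsection{Regular variation of the MES}

\begin{Theorem}\label{thm:MES}
Let Assumption R hold and let $\bZ$ have $(\alpha,\beta)$-margins. If
$\xi_{\MES}>0$, then $\MES(1/t)\in\RV_{\xi_{\MES}}$. If $\xi_{\MES}=0$, then
$\MES(p)=p^{o(1)}$ as $p\downarrow0$.
\end{Theorem}

\begin{proof}
The second claim is Lemma~\ref{lem:laplace}(b). For the first, take
$0<\eta<\alpha\xi_{\MES}$. As $\varphi(\theta)\le\theta/\alpha$, we have
$\max_{\theta\ge\eta}\varphi(\theta)=\xi_{\MES}$. The integral
$\int_{\eta s/\alpha}^\infty f_s(y)\dd y$ is the MME of the vector with the same
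copula, the same $F_1$ and a Pareto$(\alpha/\eta)$ second margin. By
Theorem~\ref{thm:MME} it is regularly varying in $e^s$ with index $\xi_{\MES}$.
The rest of the integral in \eqref{eq:rep} is at most $e^{\eta s/\alpha}$, which
is negligible.
\end{proof}

When $\xi_{\MES}=0$ the MES need not be slowly varying; see
Example~\ref{ex:sharp}(b).

\subsection{Exact asymptotics}

The constants depend on the shape of the integrand near the dominant scale. Put
$\psi(y,t)=e^yS(e^y,t)$, so that $f_s(y)=\psi(y,t_p)/p$. Our first assumption
extends \eqref{eq:hrv} to a general location $m$ and width $\sigma$.

\begin{AssL}
We have $S>0$. There are a continuous non-decreasing function $m(t)\to\infty$, a
differentiable function $\sigma:\R\to[1,\infty)$ with $\sigma'(y)\to0$ as
$y\to\infty$, and a continuous function $g$ such that, as $t\to\infty$,
\[
g_t(z):=\frac{\psi\big(m(t)+z\sigma(m(t)),t\big)}{\psi(m(t),t)}\to g(z)
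\quad\text{locally uniformly in }z\in\R.
\]
We write $D(t)=\sigma(m(t))\,\psi(m(t),t)$.
\end{AssL}

The second assumption involves constants $C\ge1$, $t_0>1$ and the inequality
\begin{equation}\label{eq:tp}
S(x',t)\,S(x,t')\le C\,S(x,t)\,S(x',t'),\qquad 0<x\le x',\quad t_0\le t\le t'.
\end{equation}
For $C=1$ this is total positivity of order two (TP$_2$) of $S$, also called the
right corner set increasing property \cite{Har}. It is unaffected by increasing
transformations of the margins, and it holds whenever $\bZ$ has a TP$_2$ density,
by the composition formula of \cite{Kar}.

\begin{AssP}
One of the following holds.
\begin{itemize}
\item[(P1)] Inequality \eqref{eq:tp} holds throughout its stated range.
\item[(P2)] $\bZ$ has $(\alpha,\beta)$-margins, (R1) holds, and
$m(t)/\log t\to c>0$. For some $\eta>0$, inequality \eqref{eq:tp} holds whenever
its four points lie in $\{(x,t):|\log x/\log t-c|\le\eta\}$. For the MME we
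require $\Theta=\{c\theta_0\}$. For the MES we require that $c\theta_0$ is the
only maximizer of $\varphi$ on $(0,\infty)$ and that $\varphi(c\theta_0)>0$.
\end{itemize}
\end{AssP}

The local version (P2) is meant for mixtures in which one TP$_2$ component
prevails near the dominant scale.

\begin{Theorem}\label{thm:exact}
Let Assumptions L and P hold. Then the following limits hold, whether the
integrals are finite or infinite.
\begin{itemize}
\item[(a)] If $z(t):=(\log t-m(t))/\sigma(m(t))\to z_0\in[-\infty,\infty)$, then
$\displaystyle\lim_{p\downarrow0}\frac{p\,\MME(p)}{D(t_p)}
=\int_{z_0}^\infty g(z)\dd z$.
\item[(b)] $\displaystyle\lim_{p\downarrow0}\frac{p\,\MES(p)}{D(t_p)}
=\int_{-\infty}^\infty g(z)\dd z$.
\end{itemize}
\end{Theorem}

\begin{proof}
With $t=t_p$ the two ratios are $\int_{z(t)}^\infty g_t$ and
$\int_{-\infty}^\infty g_t$. Fatou's lemma gives the lower bounds and settles the
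case of an infinite integral. Assume (P1) first. By local uniform convergence it
remains to prove, for each sign, that
\begin{equation}\label{eq:tight}
\int_0^\infty g(\pm z)\dd z<\infty\quad\Longrightarrow\quad
\lim_{M\to\infty}\limsup_{t\to\infty}\int_M^\infty g_t(\pm z)\dd z=0.
\end{equation}
We use a chaining argument like the one behind Potter's bounds \cite{BGT}.
Inequality \eqref{eq:tp} moves each link of the chain to a threshold at which
Assumption L applies.

\medskip\noindent\textbf{Step 1.} \emph{One link.} By integrability there is an
$A\ge1$ with $Cg(\pm A)<1/4$. Choose $B$ and $t_1\ge t_0$ such that for
$t'\ge t_1$,
\[
Cg_{t'}(\pm A)\le1/4,\qquad Cg_{t'}(\pm z)\le B\quad(0\le z\le A).
\]
Since $\sigma'\to0$, we have $\sigma(y)=o(y)$, and there is a $y_*\ge m(t_1)$
with $\sigma(y\pm A\sigma(y))\le2\sigma(y)$ for $y\ge y_*$.

Let $t\ge t_1$ with $m(t)\ge y_*$. For the sign $+$, let $y\ge m(t)$ and choose
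$t'\ge t$ with $m(t')=y$. For the sign $-$, let $y_*\le y\le m(t)$ and choose
$t'\in[t_1,t]$ with $m(t')=y$. In both cases \eqref{eq:tp} gives
\begin{equation}\label{eq:link}
\frac{\psi(y\pm z\sigma(y),t)}{\psi(y,t)}
\le C\,\frac{\psi(y\pm z\sigma(y),t')}{\psi(y,t')}=Cg_{t'}(\pm z),
\qquad0\le z\le A.
\end{equation}

\noindent\textbf{Step 2.} \emph{The chain.} Put $y_0=m(t)$ and
$y_{j+1}=y_j\pm A\sigma(y_j)$. For the sign $-$, stop at the first index $N$ with
$y_N<y_*$. By induction,
\[
\psi(y_j,t)\le4^{-j}\psi(y_0,t),\qquad\sigma(y_j)\le2^j\sigma(y_0),\qquad
|y_j-y_0|\le A2^j\sigma(y_0).
\]
By \eqref{eq:link}, the integral of $\psi(\cdot,t)$ between $y_j$ and $y_{j+1}$
is at most $AB2^{-j}D(t)$. So the links with $j\ge k$ contribute at most
$AB2^{1-k}D(t)$. For the sign $+$ they cover $[y_0+A2^k\sigma(y_0),\infty)$, and
\eqref{eq:tight} follows.

For the sign $-$ we must also bound the integral over $(-\infty,y_N]$. Since
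$y_0-y_*<A2^N\sigma(y_0)$ and $\sigma(y_0)=o(y_0)$, we have $N\to\infty$ as
$t\to\infty$. For $y\le y_N$, inequality \eqref{eq:tp} with the thresholds
$t_0\le t$ gives $S(e^y,t)\le C'S(e^{y_N},t)$, where $C'=C/S(e^{y_*},t_0)$. Hence
\[
\int_{-\infty}^{y_N}\psi(y,t)\dd y\le C'\psi(y_N,t)\le C'4^{-N}D(t)=o(D(t)).
\]
This proves \eqref{eq:tight}, and so the theorem under (P1).

\medskip\noindent\textbf{Step 3.} \emph{The case (P2).} Fix
$0<\delta<\min(1,\eta/c)$ and continue the chain only while
$|y_j-y_0|\le\delta y_0$. For such $y=y_j$ we have $\log t'\sim y/c$ and
$\sigma(y)=o(y)$, uniformly as $t\to\infty$. So for large $t$ the four points in
\eqref{eq:link} lie in the region of (P2). The bounds on the links thus remain
valid, and they control the integral over $|y-m(t)|\le\delta m(t)$. Finally,
$\alpha m(t_p)/s\to c\theta_0$. Therefore the remaining values of $y$ carry a
vanishing fraction of the MME by Lemma~\ref{lem:laplace}(c), and of the MES by
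Lemma~\ref{lem:laplace}(a) and (b).
\end{proof}

\begin{Corollary}\label{cor:diag}
Let $\bZ$ be regularly varying on $(0,\infty)^2$ with limit measure $\nu_0$, and
let (P1) hold. Then both limits in \eqref{eq:DF} hold in $(0,\infty]$. Moreover,
(B1) holds if and only if $\int_1^\infty\ov\nu_0(x)\dd x<\infty$, and (B2) holds
if and only if $\int_0^1\ov\nu_0(x)\dd x<\infty$.
\end{Corollary}

\begin{proof}
By \eqref{eq:hrv}, Assumption L holds with $m(t)=\log t$, $\sigma\equiv1$ and
$g(z)=e^z\ov\nu_0(e^z)$. Here $D(t)=tS(t,t)$ and $z_0=0$. Conditions (B1) and (B2)
are the two conclusions of \eqref{eq:tight}. The converse implications follow
from Fatou's lemma.
\end{proof}

\begin{Remark}
Assumption P serves only to control the tails of $g_t$. If the conclusion of
\eqref{eq:tight} is assumed instead, the case $m(t)=\log t$, $\sigma\equiv1$ is
the result of \cite{DF18}. That result concerns a single pair of margins, and
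its hypotheses do not imply Assumption R, which concerns all directions.
\end{Remark}

\subsection{Illustrative models and examples}

\subsubsection{A mixture model}

\begin{Example}\label{ex:bern}
Let $1<\alpha\le\beta<\alpha_0$ and $1<c\le\alpha_0/\alpha$. Take independent
variables as follows: $X_1,X_2,X_3$ are Pareto with indices
$\alpha,\beta,\alpha_0$, $U$ is uniform on $[1,2]$, and
$\Pr(X_4>x)=x^{-\alpha_0}/(1+\log x)$ for $x\ge1$. Let $\bZ$ equal each of
\[
(X_1,U),\qquad(U,X_2),\qquad(X_3,X_3),\qquad(X_4^c,X_4)
\]
with probability $1/4$. For every $c$ we have $\ov F_1(x)\sim x^{-\alpha}/4$,
$\ov F_2(t)\sim t^{-\beta}/4$ and
$S(xt,yt)\sim t^{-\alpha_0}\max(x,y)^{-\alpha_0}/4$. So neither the marginal tails
nor the hidden regular variation depend on $c$, and both integrals in
\eqref{eq:DF} are finite. However, Karamata's theorem gives
\[
p\,\MME(p)\sim\frac14\,\E[X_4^c;X_4>t_p]
\sim\frac{\alpha_0}{4(\alpha_0-c)}\,\frac{t_p^{\,c-\alpha_0}}{\log t_p}.
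\]
The index $1+(c-\alpha_0)/\beta$ takes every value in \eqref{eq:range} above the
left endpoint. Thus information off the diagonal is indispensable, and (P1)
cannot be omitted from Corollary~\ref{cor:diag}.
\end{Example}

\subsubsection{Copula models}

The functions $\kappa$ in the next two examples are known \cite{WT}. For Pareto
margins the exact formulas can also be reached by direct calculations in the
spirit of \cite{HJ}. The statements on regular variation hold for all
$(\alpha,\beta)$-margins.

\begin{Example}[Gaussian copula]\label{ex:gauss}
Let $(N_1,N_2)$ be standard bivariate normal with correlation $\rho\in(0,1)$. Put
$Q(a,b)=(a^2-2\rho ab+b^2)/(1-\rho^2)$ and $G(a,b)=-\log\Pr(N_1>a,N_2>b)$.

\emph{Assumption R.} The function $G$ is smooth, and it is convex because
log-concave densities have log-concave survival functions \cite{Pre}. By the
Gaussian large deviation principle, as $\lambda\to\infty$,
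\[
\lambda^{-2}G(\lambda a,\lambda b)\to I(a,b):=\tfrac12\min\{Q(x,y):x\ge a,\ y\ge b\}.
\]
The limit is homogeneous of degree two. It is continuously differentiable, being
half a squared distance to a convex set. When differentiable convex functions
converge pointwise to a differentiable limit, their gradients converge locally
uniformly \cite[Theorem 25.7]{Roc}. Now $-\log H(u,s)=G(n(u),n(s))$, where
$n(u)=\ov\Phi^{-1}(e^{-u})$ satisfies $n(u)\sim\sqrt{2u}$ and
$n'(u)\sim1/\sqrt{2u}$. So, as $s\to\infty$ and $u/s\to\theta$, Euler's identity
gives
\[
-(\theta\partial_u+\partial_s)\log H(u,s)\to
\sqrt\theta\,\partial_1I(\sqrt\theta,1)+\partial_2I(\sqrt\theta,1)=2I(\sqrt\theta,1).
\]
Integrating along rays and segments proves (R1) and (R2), with
$\kappa(\theta)=2I(\sqrt\theta,1)$. This equals $Q(\sqrt\theta,1)$ on
$[\rho^2,\rho^{-2}]$ and $\max(1,\theta)$ elsewhere.

\emph{The indices.} Put $\gamma=1/\alpha$, $d=1-\gamma(1-\rho^2)$ and
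$r=\rho/d\in(\rho,1/\rho)$. The function $\varphi$ is concave with unique
maximizer $r^2$. For all $(\alpha,\beta)$-margins, both risk measures are
therefore regularly varying, with
\[
\xi_{\MES}=\xi:=\frac{\rho^2}{\alpha-1+\rho^2},\qquad
\xi_{\MME}=\varphi\big(\max(r^2,\alpha/\beta)\big).
\]

\emph{Exact equivalents.} Let both margins be Pareto$(\alpha)$. The normal density
is TP$_2$, so (P1) holds. Write $e^y=\ov\Phi(a)^{-\gamma}$ and
$t=\ov\Phi(b)^{-\gamma}$. As $b\to\infty$ and $a/b\to r$, the bivariate Mills
ratio \cite{Sav} states that
\[
\Pr(N_1>a,N_2>b)\sim\frac{(1-\rho^2)^{3/2}e^{-Q(a,b)/2}}{2\pi(a-\rho b)(b-\rho a)}.
\]
Using $e^y\sim(\sqrt{2\pi}\,a)^\gamma e^{\gamma a^2/2}$ and completing the square,
\[
\psi(y,t)\sim\frac{(\sqrt{2\pi}\,rb)^\gamma(1-\rho^2)^{3/2}}
{2\pi b^2(r-\rho)(1-\rho r)}
\exp\Big\{-\frac{(1-\xi)b^2}2-\frac{d(a-rb)^2}{2(1-\rho^2)}\Big\}.
\]
Take $m(t)=-\gamma\log\ov\Phi(rb)$ and $\sigma(y)=(1+y^2)^{1/4}$, so that
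$\sigma(m(t))\sim rb\sqrt{\gamma/2}$. Since $\mathrm dy/\mathrm da\sim\gamma a$,
the point $y=m(t)+z\sigma(m(t))$ satisfies $a-rb\to z/\sqrt{2\gamma}$, locally
uniformly in $z$. So Assumption L holds with
$g(z)=\exp\{-dz^2/(4\gamma(1-\rho^2))\}$. We have $r-\rho=r\gamma(1-\rho^2)$,
$1-\rho r=(1-\rho^2)(1-\gamma)/d$ and, at $t=t_p$,
$e^{-b^2/2}\sim\sqrt{2\pi}\,bp$. Theorem~\ref{thm:exact}(b) now gives
\[
\MES(p)\sim\frac{\rho^\gamma d^{1/2-\gamma}}{1-\gamma}
\Big(4\pi\log\frac1p\Big)^{(\gamma-\xi)/2}p^{-\xi}\qquad(p\downarrow0).
\]
If $\alpha<1+\rho$, then $r>1$ and $z_0=-\infty$, so $\MME(p)\sim\MES(p)$. If
$\alpha=1+\rho$, then $r=1$ and $z_0=0$, so $\MME(p)\sim\MES(p)/2$. The remaining
case $\alpha>1+\rho$ is the one covered by \eqref{eq:DF}.
\end{Example}

\begin{Example}[Extreme value survival copulas]
Let $H=e^{-V}$, where $V$ is any stable tail dependence function. As $V$ is
Lipschitz and homogeneous of degree one, $s_n\to\infty$ and $u_n/s_n\to\theta$
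imply
\[
V(u_n+\theta v,s_n+v)=(1+v/s_n)V(u_n,s_n)+o(1)=V(u_n,s_n)+vV(\theta,1)+o(1).
\]
So Assumption R holds with $\kappa(\theta)=V(\theta,1)$.

The Marshall--Olkin copula has $V(u,s)=u+s-\min(\gamma_1u,\gamma_2s)$ with
$\gamma_1,\gamma_2\in(0,1)$. Since the minimum is supermodular, (P1) holds.
Suppose that $\alpha(1-\gamma_1)<1$. Then $\varphi$ is maximal at
$\gamma_2/\gamma_1$, and $\xi_{\MES}=(\gamma_2/\gamma_1)(1/\alpha-1+\gamma_1)$. For
Pareto$(\alpha)$ margins, Assumption L holds with
$m(t)=(\gamma_2/\gamma_1)\log t$, $\sigma\equiv1$ and
$g(z)=\min\{e^{(1-\alpha(1-\gamma_1))z},e^{(1-\alpha)z}\}$. Hence
\[
\MES(p)\sim\Big(\frac1{1-\alpha(1-\gamma_1)}+\frac1{\alpha-1}\Big)p^{-\xi_{\MES}}.
\]
If $\gamma_1<\gamma_2$, a case left out in \cite{DF18}, then $z_0=-\infty$ and
$\MME(p)\sim\MES(p)$.
\end{Example}

\begin{Example}[Sharpness]\label{ex:sharp}
Let $\chi$ be smooth, vanish on both axes, and be bounded together with its
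derivatives up to order two. For small $\varepsilon>0$, the function
$H(u,s)=e^{-u-s}(1+\varepsilon\chi(u,s))$ has a positive mixed derivative and so
defines a copula. Here $\kappa(\theta)=1+\theta$, and all points are $K$-active
for some $K$.

(a) Let $\chi$ be a sum of translates of one bump, of radius $1/2$ and value $1$
at its center, centered at the points $(2^n+n,2^n)$, $n\ge1$. Each ray meets
finitely many bumps, so $\widehat C(p^\theta,p)$ is regularly varying for every
$\theta$. But (R2) fails along the centers. By Theorem~\ref{thm:MME}, the MME is
not regularly varying for some margins. So the condition of \cite{WT} is not
sufficient.

(b) Let $\chi(u,s)=\chi_0(u)\sin s$, where $\chi_0\ge0$ is non-zero with compact
support in $(0,\infty)$. Then Assumption R holds and $\xi_{\MES}=0$, while
$\MES(e^{-s})=\E Z_1+c\sin s$ with some $c>0$.

(c) Nor is the condition of \cite{WT} necessary. Add the image of
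$\frac1{10}e^{-x}\dd x$ under $x\mapsto(x,x)$ to the image of
$\frac1{10}e^{-x}(1+\sin x)\dd x$ under $x\mapsto(x/2,x)$, where $x>0$. Both
marginal densities of the sum are at most $e^{-x}/2$. So we can add a product
measure to obtain standard exponential margins. With $w=\max(2u,s)$,
\[
H(u,s)=\tfrac1{10}e^{-\max(u,s)}
+\tfrac1{10}e^{-w}\big(1+\tfrac12\sin w+\tfrac12\cos w\big)+O(e^{-u-s}).
\]
Here $\kappa(\theta)=\max(1,\theta)$. By Lemma~\ref{lem:kappa}(b), active sequences
have direction $\theta\ge1$, and there $H\sim\frac1{10}e^{-\max(u,s)}$. So
Assumption R holds, although $e^sH(\theta s,s)$ oscillates periodically in the
limit for $\theta<1/2$. The restriction to active sequences in (R2) is thus
essential.
\end{Example}

\section{Estimation of the index}\label{sec:est}

The estimators of \cite{DF18} extrapolate with the exponent $\varphi(\theta_0)$,
which is too small whenever $\theta_0$ is not a maximizer. For instance, in
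Example~\ref{ex:gauss} with $\alpha=\beta=2$ and $\rho=1/2$ it equals $1/6$,
whereas $\xi_{\MES}=1/5$. Regular variation allows us to estimate the true
exponent directly.

Let $(Z_i^{(1)},Z_i^{(2)})$, $1\le i\le n$, be independent copies of $\bZ$, and
let $Z^{(2)}_{(k:n)}$ be the $k$th largest second coordinate. The empirical MME
of \cite{DF18} is
\[
\widehat M_k=\frac1k\,\Sigma\big(Z^{(2)}_{(k:n)}\big),\qquad
\Sigma(t)=\sum_{i=1}^n(Z_i^{(1)}-t)_+\mathbf 1\{Z_i^{(2)}>t\}.
\]

\begin{Proposition}
Let Assumption R hold, let $\bZ$ have $(\alpha,\beta)$-margins, and put
$\theta^*=\max\Theta$. Suppose that $k/n\to0$ and
$n(k/n)^{\kappa(\theta^*)+\varepsilon}\to\infty$ for some $\varepsilon>0$. Then,
in probability,
\[
\widehat M_k/\MME(k/n)\to1,\qquad
\log_2(\widehat M_k/\widehat M_{2k})\to\xi_{\MME}.
\]
If $\xi_{\MES}>0$, the same holds for the MES, with $Z_i^{(1)}$ in place of
$(Z_i^{(1)}-t)_+$ and with $\theta^*$ the largest maximizer of $\varphi$ on
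$(0,\infty)$.
\end{Proposition}

\begin{proof}
Fix $c>0$ and put $p=ck/n$. Let $W$ be a summand of $\Sigma(t_p)$ and let
$x_p=p^{-(\theta^*+\varepsilon)/\alpha}$. By Lemma~\ref{lem:laplace},
$\E W=p^{\kappa(\theta^*)-\theta^*/\alpha+o(1)}$ and $\E(W-x_p)_+=o(\E W)$.
Moreover,
\[
\frac{\operatorname{Var}\min(W,x_p)}{n(\E W)^2}\le\frac{x_p}{n\,\E W}
=\frac{p^{-\kappa(\theta^*)-\varepsilon/\alpha+o(1)}}n\to0.
\]
The inequalities of Markov and Chebyshev give $\Sigma(t_p)/(n\,\E W)\to1$ in
probability. By Theorem~\ref{thm:MME},
$\Sigma(t_{ck/n})/(k\,\MME(k/n))\to c^{1-\xi_{\MME}}$ in probability.

As $\kappa\ge1$, we have $k\to\infty$. So for $c>1$, the probability that
$t_{ck/n}\le Z^{(2)}_{(k:n)}\le t_{k/(cn)}$ tends to one. Since $\Sigma$ is
non-increasing, letting $c\downarrow1$ proves the first limit. Applying it to $k$
and $2k$ proves the second. For the MES, use Theorem~\ref{thm:MES} in place of
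Theorem~\ref{thm:MME}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under asymptotic tail independence, the scale which drives the MME and the MES
need not be the one described by hidden regular variation. We have characterized
the copulas whose MME is regularly varying for all $(\alpha,\beta)$-margins,
found the indices of both risk measures, and shown that positive dependence can
replace the integrability conditions in the exact limit formulas. Two boundary
cases lie outside the characterization: tail index $\alpha=1$ with finite mean,
and slow variation of the MES when $\xi_{\MES}=0$. Theorem~\ref{thm:exact} still
applies to them under Assumption L and (P1).

\end{document}
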